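\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathbf{X}}
\newcommand{\e}{\epsilon}
\newcommand{\tb}{\beta^*}
\newcommand{\Mb}{M(\beta^*)}
\newcommand{\cmin}{\tilde C_{\min}}
\newcommand{\cmax}{\tilde C_{\max}}
\newcommand{\Rec}{\mathcal{R}(\lambda)}
\newcommand{\MU}{\mathcal{M}(U)}
\newcommand{\MV}{\mathcal{M}(V)}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Sign Consistency\\ for the Lasso under Heteroscedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Jia, Rohe and Yu showed that the Lasso recovers the signs of a sparse coefficient vector when the variance of each observation is proportional to the absolute value of its mean. Their main theorem concerns Gaussian random design, where the noise depends on the design. Its proof controls the largest noise variance and the spectrum of a sample covariance matrix, and it imports a concentration theorem for each.

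This paper gives a short, self-contained proof that needs neither quantity. The weights that least squares puts on the observations point in a uniformly random direction, so they are spread out. By the Cauchy--Schwarz inequality, only the root mean square of the noise variances then matters, however the variances depend on the weights. The argument yields the theorem with its stated constants, and in fact under a weaker condition on the signal to noise ratio.
\end{quotation}

\section{Introduction}

The Lasso \citep{Tibshirani1996} selects variables by adding an $\ell_1$ penalty to least squares. Let $\X\in\mathbb{R}^{n\times p}$ be a design matrix with rows $x_1^T,\dots,x_n^T$ and columns $X_1,\dots,X_p$, and let $Y\in\mathbb{R}^n$ be a response. For $\lambda>0$, a Lasso estimate $\hat\beta(\lambda)$ is a minimizer of
\begin{equation}\label{lasso}
F(\beta)=\frac1{2n}\|Y-\X\beta\|_2^2+\lambda\|\beta\|_1 .
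\end{equation}

Much of the theory for this estimate takes the noise to be independent of the design. Motivated by emission tomography, \citet{JRY2010} studied instead the \emph{sparse Poisson-like model}
\begin{equation}\label{PL}
Y=\X\tb+\e,\qquad \e\mid\X\ \sim\ N\big(0,\ \sigma^2\,\mathrm{diag}(|\X\tb|)\big),
\end{equation}
where $\sigma^2>0$ and the set $S=\{j:\tb_j\ne0\}$ has $q$ elements, $0<q<p$. Write $X(S)$ and $X(S^c)$ for the matrices of relevant and irrelevant columns, and $x_i(S)$ and $\tb(S)$ for restrictions to $S$. The conditional law in \eqref{PL} involves only $X(S)$, so $\e$ and $X(S^c)$ are independent given $X(S)$.

The purpose of this paper is to simplify the proof of their main result, Theorem~3, which bounds the probability of sign recovery under Gaussian design. Below, JRY refers to the arXiv version of their paper, and all numbering and comparisons refer to that version.

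\subsection{Overview of Previous Work}

For homoscedastic noise, sign recovery is governed by the Irrepresentable Condition \citep{Fuchs2005,MB2006,ZhaoY2006,Zou2006}. The usual method writes down the only possible solution with the correct signs and checks that it is optimal \citep{Fuchs2005,Wainwright2009}. For Gaussian design, \citet{Wainwright2009} treats the irrelevant columns by conditioning on $X(S)$ and $\e$. JRY carry this method over to \eqref{PL}, bounding $\|\e\|_2^2$ by Chebyshev's inequality. These three ideas are retained here.

It is classical that a quadratic form in an inverse Wishart matrix is a scaled inverse $\chi^2$ variable \citep[Theorem 3.2.12]{Muirhead1982}. \citet{Dossal2012} and \citet{CandesR2013} use this fact to bound the length of a dual certificate, and the first half of Lemma~\ref{lem:dual} below follows them. \citet{Dossal2012} also use rotation invariance. In both papers the design has independent entries, and the noise is absent or independent of the design.

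\citet{Neykov2016} prove signed support recovery for Gaussian single index models, a class that contains \eqref{PL}. Their theorem has a stronger incoherence assumption, unspecified constants, and a term of order $1/\log p$ in its failure probability, so it does not give the theorem of JRY. \citet{CG2026} consider a standard Gaussian design with two noise levels that do not depend on the design, and show that the Lasso's recovery conditions involve only the average variance. An averaging effect of the same kind is used here for variances that depend on the design.

\subsection{The Contributions in this Paper}

Put $b=\sign(\tb(S))$ and $\Mb=\min_{j\in S}|\tb_j|$, with $\sign(0)=0$.

\begin{definition}
$\Rec$ is the event that \eqref{lasso} has a unique minimizer $\hat\beta(\lambda)$ and that $\sign(\hat\beta(\lambda))=\sign(\tb)$. \textbf{Sign consistency} means that $P[\mathcal{R}(\lambda_n)]\to1$ for some sequence $\lambda_n$.
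\end{definition}

The difficulty specific to \eqref{PL} lies in the relevant coordinates. The error in the $j$th coefficient of least squares on $X(S)$ is $a^T\e$, where $a=X(S)(X(S)^TX(S))^{-1}e_j$. Given the design, it is Gaussian with variance $\sigma^2\sum_i a_i^2|x_i^T\tb|$, and the weights $a_i$ and the means $x_i^T\tb$ are dependent. JRY separate them by bounding every mean by $\|\tb\|_2\max_i\|x_i(S)\|_2$. This paper separates them by
\begin{equation}\label{idea}
\sum_{i=1}^n a_i^2\,|x_i^T\tb|\ \le\ \|a\|_4^2\,\|\X\tb\|_2 .
\end{equation}
Each factor on the right can be bounded from its own marginal law. The vector $\X\tb$ has i.i.d.\ Gaussian entries. The vector $a$ has a uniform direction and an inverse $\chi^2$ squared length. This has three consequences.

First, the proof is short and elementary. The proof in JRY uses eight lemmas and an auxiliary corollary. Two of the lemmas are quoted without proof: the singular value inequality of \citet{DavidsonS2001}, and a large deviation bound for maxima of $\chi^2$ variables. The present proof uses the optimality conditions and one lemma about the vector $a$, both proved in full. Its only probability inequalities are those of Markov and Chebyshev and the scalar Gaussian tail bound.

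Second, the result is stronger. Avoiding the maximum over observations removes one of the two conditions that JRY place on the signal to noise ratio.

Third, the theorem is obtained with the constants that JRY state. Their argument, as written, needs an extra factor in the signal strength condition; see the discussion after Corollary~\ref{cor:JRY}.

Section~\ref{Ddesign} states their theorem for deterministic design, which follows in a few lines from the same optimality conditions. Section~\ref{Rdesign} treats Gaussian design, and Section~\ref{conclusion} concludes. All proofs are in the Appendix. The necessary conditions and simulations of JRY are separate results and are not revisited.

\section{Deterministic Design}\label{Ddesign}

In this section $\X$ is nonrandom. Let $\Lambda_{\min}$ and $\Lambda_{\max}$ denote smallest and largest eigenvalues. Assume that, for some $\eta\in(0,1]$ and $C_{\min}>0$,
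\begin{equation}\label{detcond}
\big\|X(S^c)^TX(S)\big(X(S)^TX(S)\big)^{-1}b\big\|_\infty\le1-\eta,
\qquad
\Lambda_{\min}\big(\tfrac1nX(S)^TX(S)\big)\ge C_{\min}.
\end{equation}
Define
\[
\Psi=\lambda\Big[\eta\,C_{\min}^{-1/2}+\big\|\big(\tfrac1nX(S)^TX(S)\big)^{-1}b\big\|_\infty\Big],
\qquad
v_0=\sigma^2\|\tb\|_2\max_i\|x_i(S)\|_2 .
\]

\begin{theorem}[Theorem 1 of JRY]\label{thm:det}
Assume \eqref{PL} and \eqref{detcond}, and let every column of $\X$ have length $\sqrt n$. If $\lambda>0$ and $\Mb>\Psi$, then
\[
P[\Rec]>1-2p\exp\Big\{-\frac{n\lambda^2\eta^2}{2v_0}\Big\}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:det}, is the standard one and is included for completeness. It bounds every noise variance by $v_0$. For a Gaussian design, this worst case bound can be avoided.

\section{Gaussian Random Design}\label{Rdesign}

Now let the rows of $\X$ be i.i.d.\ $N(0,\Sigma)$, where $\Sigma$ has unit diagonal. Let $\Sigma_{11}$ and $\Sigma_{21}$ be the blocks of $\Sigma$ indexed by $S\times S$ and $S^c\times S$. Assume that, for some $\eta\in(0,1]$ and $\cmin>0$,
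\begin{equation}\label{randcond}
\|\Sigma_{21}\Sigma_{11}^{-1}b\|_\infty\le1-\eta,
\qquad
\Lambda_{\min}(\Sigma_{11})\ge\cmin .
\end{equation}
Define
\[
\tau=\sqrt{{\tb}^T\Sigma\tb},\qquad
v=\frac{2\lambda^2q}{n\cmin}+\frac{3\sigma^2\tau}{n},\qquad
\delta=\Mb-\frac{2\lambda\sqrt q}{\cmin}.
\]
Here $\tau>0$ is the standard deviation of $x_i^T\tb$, and $\delta$ is what remains of the smallest coefficient after allowing for shrinkage.

\begin{theorem}\label{thm:main}
Assume \eqref{PL} with the Gaussian design above, and assume \eqref{randcond} and $n\ge6q$. If $\lambda>0$ and $\delta>0$, then
\begin{equation}\label{mainbound}
\begin{split}
1-P[\Rec]\ \le\ {}&2(p-q)\exp\Big\{-\frac{\lambda^2\eta^2}{2v}\Big\}
+q\exp\Big\{-\frac{n\cmin\delta^2}{22\,\sigma^2\tau}\Big\}\\
&+(q+1)e^{-0.03n}+\frac{1+2q}{n}.
\end{split}
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. The main theorem of JRY follows on replacing $\tau$ by upper bounds. To state it, suppose that $\Lambda_{\max}(\Sigma)\le\cmax$ and define
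\[
V^*=\frac{2\lambda^2q}{n\cmin}+\frac{3\sigma^2\sqrt{\cmax}\,\|\tb\|_2}{n},
\qquad
A=\sqrt{\frac{4\sigma^2\|\tb\|_2\log n\,\sqrt{2\max(16q,4\log n)}}{n\cmin}} .
\]

\begin{corollary}[Theorem 3 of JRY]\label{cor:JRY}
Assume \eqref{PL} with the Gaussian design above, and assume \eqref{randcond}, $\Lambda_{\max}(\Sigma)\le\cmax$ and $n\ge6q$. For every $\lambda>0$ with $\Mb>A+2\lambda\sqrt q/\cmin$,
\[
P[\Rec]>1-2\exp\Big\{-\frac{\lambda^2\eta^2}{2V^*\cmax}+\log(p-q)\Big\}-(2q+3)e^{-0.03n}-\frac{1+3q}{n}.
\]
\end{corollary}

The deduction is in Appendix~\ref{app:JRY}. In place of $n\ge6q$, JRY assume $q/n\to0$, and they take $n$ so large that $\sqrt{q/n}<0.1$ (see the proof of their Lemma~8). The condition $n\ge6q$ covers that range.

Their bound on the variance of the least squares error contains a factor $\cmax^{1/2}$, which comes from $\max_i\|x_i(S)\|_2$ and does not appear in $A^2$. As written, their argument therefore gives the statement with $\cmax^{1/4}A$ in place of $A$. Corollary~\ref{cor:JRY} shows that the statement is correct without this factor.

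Theorem~\ref{thm:main} also gives a simpler criterion for sign consistency.

\begin{corollary}\label{cor:cons}
Consider a sequence of models \eqref{PL} with the Gaussian design above, satisfying \eqref{randcond} with fixed $\eta$ and $\cmin$. Put $\rho=n[\Mb]^2/(\sigma^2\tau)$ and $\lambda=\cmin\Mb/(4\sqrt q)$. If
\[
\frac{\min(n,\rho)}{q\log(p-q+1)}\to\infty,
\]
then $P[\Rec]\to1$.
\end{corollary}

The proof is in Appendix~\ref{app:cons}. JRY measure the signal by $SNR=n[\Mb]^2/(\sigma^2\|\tb\|_2)$, and $\rho\ge SNR/\cmax^{1/2}$. So for bounded $\cmax$ it is enough that $n$ and $SNR$ grow faster than $q\log(p-q+1)$. The further requirement $SNR>8\cmin^{-1}\log n\sqrt{2\max(4q,\log n)}$ in their Corollary~3 is not needed.

\section{Conclusion}\label{conclusion}

Under Gaussian design, each least squares coefficient spreads its weight over many observations. Inequality \eqref{idea} turns this into a variance bound that is indifferent to the dependence between the weights and the noise levels. Sign recovery in the Poisson-like model then follows from one-dimensional tail bounds, with $\sigma^2\tau$ playing the part of the noise variance. Up to the factor $\sqrt{2/\pi}$, this is the expected variance of an observation. This is consistent with the simulations of JRY, in which Poisson-like noise and homoscedastic noise of the same average variance gave nearly equal recovery rates.

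\appendix
\bigskip
\noindent{\LARGE\bf Appendix}

\section{Proofs}

If $W$ is a centered Gaussian variable with variance at most $s^2$, then
\begin{equation}\label{tail}
P[W\ge t]\le e^{-t^2/(2s^2)}\qquad(t>0).
\end{equation}
Write $Z=X(S)$. This matrix has rank $q$ (almost surely, in the Gaussian case). With $e_j$, $j\in S$, the coordinate vectors of $\mathbb{R}^S$, define
\[
a^{(j)}=Z(Z^TZ)^{-1}e_j,\qquad d=Z(Z^TZ)^{-1}b,\qquad r=H\e+n\lambda d,
\]
where $H=I-Z(Z^TZ)^{-1}Z^T$ is the projection orthogonal to the columns of $Z$. Since $d$ lies in the span of these columns,
\begin{equation}\label{resid}
Z^Tr=n\lambda b,\qquad \|r\|_2^2\le\|\e\|_2^2+n^2\lambda^2\|d\|_2^2 .
\end{equation}
Finally, put $U_j=\langle a^{(j)},\e-n\lambda d\rangle$ for $j\in S$ and $V_k=X_k^Tr/n$ for $k\in S^c$, and define the events
\[
\MV=\{|V_k|<\lambda\text{ for all }k\in S^c\},\qquad
\MU=\{b_jU_j>-\Mb\text{ for all }j\in S\}.
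\]

\subsection{Proof of Theorem \ref{thm:det}}\label{app:det}

Both theorems use the following standard certificate \citep{Fuchs2005,Wainwright2009}.

\begin{lemma}\label{lem:kkt}
$\MV\cap\MU\subseteq\Rec$.
\end{lemma}

\begin{proof}
Let $\tilde\beta_j=\tb_j+U_j$ on $S$ and $\tilde\beta_k=0$ on $S^c$. On $\MU$, the vector $\tilde\beta$ has the signs of $\tb$. Its residual is $Y-\X\tilde\beta=\e-(I-H)(\e-n\lambda d)=r$. Put $z=\X^Tr/(n\lambda)$. By \eqref{resid}, $z(S)=b$, so $z^T\tilde\beta=\|\tilde\beta\|_1$. Expanding the square in \eqref{lasso} gives, for every $\beta$,
\[
F(\beta)-F(\tilde\beta)=\frac1{2n}\|\X(\beta-\tilde\beta)\|_2^2+\lambda\sum_{j=1}^p\big(|\beta_j|-z_j\beta_j\big).
\]
On $\MV$ we have $|z_k|<1$ for $k\in S^c$, so every term is nonnegative. If all terms vanish, then $\beta$ is zero on $S^c$ and $Z\beta(S)=Z\tilde\beta(S)$, so $\beta=\tilde\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
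Each $\e_i$ has variance at most $v_0$, so $w^T\e$ has variance at most $v_0\|w\|_2^2$ for any fixed $w$. Put $\theta=\exp\{-n\lambda^2\eta^2/(2v_0)\}$.

\textbf{Analysis of $\MV$.} We have $V_k=\lambda X_k^Td+X_k^TH\e/n$. By \eqref{detcond}, the first term is at most $\lambda(1-\eta)$ in absolute value. The second has variance at most $v_0/n$. By \eqref{tail}, $P[|V_k|\ge\lambda]\le2\theta$.

\textbf{Analysis of $\MU$.} The number $n\langle a^{(j)},d\rangle$ is the $j$th entry of $(Z^TZ/n)^{-1}b$. As $\Mb>\Psi$, the inequality $b_jU_j\le-\Mb$ forces $-b_j\langle a^{(j)},\e\rangle\ge\lambda\eta C_{\min}^{-1/2}$. This has probability at most $\theta$, because $\|a^{(j)}\|_2^2=e_j^T(Z^TZ)^{-1}e_j\le1/(nC_{\min})$.

By Lemma~\ref{lem:kkt}, $1-P[\Rec]\le2(p-q)\theta+q\theta<2p\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The next lemma says that least squares weights are short and spread out.

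\begin{lemma}\label{lem:dual}
In the setting of Theorem~\ref{thm:main}, fix $w\ne0$ and let $a=Z(Z^TZ)^{-1}w$. Then
\[
P\Big[\|a\|_2^2>\frac{2\|w\|_2^2}{n\cmin}\Big]\le e^{-0.03n},
\qquad
P\Big[\|a\|_4^4>\frac{10}{n}\|a\|_2^4\Big]\le\frac2n .
\]
\end{lemma}

\begin{proof}
\emph{Length.} Let $\kappa=\|\Sigma_{11}^{-1/2}w\|_2$, so that $\kappa^2\le\|w\|_2^2/\cmin$. Choose an orthogonal matrix $O$ with first column $\Sigma_{11}^{-1/2}w/\kappa$. Then $G=Z\Sigma_{11}^{-1/2}O$ has i.i.d.\ $N(0,1)$ entries, $a$ lies in its column space, and $G^Ta=(\kappa,0,\dots,0)^T$. Hence $a=\kappa h/\|h\|_2^2$, where $h$ is the component of the first column of $G$ orthogonal to the other $q-1$ columns. Conditioning on those columns shows that $\|h\|_2^2\sim\chi^2_{n-q+1}$. By Markov's inequality and $q\le n/6$,
\[
P\big[\|h\|_2^2<n/2\big]\le e^{n/4}\,E e^{-\|h\|_2^2/2}=e^{n/4}\,2^{-(n-q+1)/2}\le e^{n/4}\,2^{-5n/12}\le e^{-0.03n}.
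\]
Since $\|a\|_2^2=\kappa^2/\|h\|_2^2$, the first bound follows.

\emph{Direction.} For an orthogonal $n\times n$ matrix $Q$, replacing $Z$ by $QZ$ preserves its law and replaces $a$ by $Qa$. So $u=a/\|a\|_2$ is uniform on the unit sphere. Take $R\ge0$ independent of $u$ with $R^2\sim\chi^2_n$, so that $g=Ru\sim N(0,I_n)$. The sum $\sum_ig_i^4$ has mean $3n$ and variance $(105-9)n=96n$. Taking a conditional expectation preserves the mean and does not increase the variance, so
\[
T=E\Big[\sum_ig_i^4\ \Big|\ u\Big]=E[R^4]\,\|u\|_4^4=n(n+2)\|u\|_4^4
\]
has mean $3n$ and variance at most $96n$. By Chebyshev's inequality,
\[
P\big[\|u\|_4^4>10/n\big]\le P[T>10n]\le\frac{96n}{49n^2}\le\frac2n. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mu=\X\tb$. Let $\mathcal E$ be the event, determined by $Z$, that
\[
\|\mu\|_2^2\le3n\tau^2,\qquad
\|d\|_2^2\le\frac{2q}{n\cmin},\qquad
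\|a^{(j)}\|_4^2\le\sqrt{\frac{10}{n}}\cdot\frac{2}{n\cmin}\quad\text{for all }j\in S,
\]
and let $\mathcal F=\{\|\e\|_2^2\le3n\sigma^2\tau\}$. The pairs $(\mu_i,\e_i)$ are i.i.d., with $\mu_i\sim N(0,\tau^2)$,
\[
E\e_i^2=\sigma^2E|\mu_i|=\sqrt{2/\pi}\,\sigma^2\tau,\qquad E\e_i^4=3\sigma^4E\mu_i^2=3\sigma^4\tau^2 .
\]
So Chebyshev's inequality gives
\[
P\big[\|\mu\|_2^2>3n\tau^2\big]\le\frac1{2n},\qquad
P[\mathcal F^c]\le\frac{3-2/\pi}{(3-\sqrt{2/\pi})^2\,n}\le\frac1{2n}.
\]
Using both bounds of Lemma~\ref{lem:dual} for each $w=e_j$, and the first bound for $w=b$, we get
\begin{equation}\label{good}
P[\mathcal E^c]+P[\mathcal F^c]\le(q+1)e^{-0.03n}+\frac{1+2q}{n}.
\end{equation}

\textbf{Analysis of $\MV$.} For $k\in S^c$, let $\gamma_k^T$ be the corresponding row of $\Sigma_{21}\Sigma_{11}^{-1}$. Gaussian regression gives $X_k=Z\gamma_k+\xi_k$, where $\xi_k\sim N(0,s_k^2I_n)$ is independent of $Z$ and $s_k^2\le\Sigma_{kk}=1$. Since $\e$ and $X_k$ are independent given $Z$, the vector $\xi_k$ is independent of $(Z,\e)$. By \eqref{resid},
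\[
V_k=\lambda\gamma_k^Tb+\xi_k^Tr/n .
\]
By \eqref{randcond}, the first term is at most $\lambda(1-\eta)$ in absolute value. Given $(Z,\e)$, the second is centered Gaussian with variance at most $\|r\|_2^2/n^2$. On $\mathcal E\cap\mathcal F$ this is at most $v$, by \eqref{resid}. Hence \eqref{tail} gives
\begin{equation}\label{offS}
P[\MV^c\cap\mathcal E\cap\mathcal F]\le2(p-q)\exp\Big\{-\frac{\lambda^2\eta^2}{2v}\Big\}.
\end{equation}

\textbf{Analysis of $\MU$.} Let $\mathcal E'$ be the intersection of $\mathcal E$ with the events $\|a^{(j)}\|_2^2\le2/(n\cmin)$, $j\in S$. The failures of these events were already counted in \eqref{good}, so \eqref{good} holds with $\mathcal E'$ in place of $\mathcal E$. On $\mathcal E'$,
\[
n\lambda|\langle a^{(j)},d\rangle|\le n\lambda\|a^{(j)}\|_2\|d\|_2\le\frac{2\lambda\sqrt q}{\cmin},
\]
so $b_jU_j\le-\Mb$ forces $-b_j\langle a^{(j)},\e\rangle\ge\delta$. Given $Z$, the variable $\langle a^{(j)},\e\rangle$ is centered Gaussian. By \eqref{idea}, its variance on $\mathcal E'$ is at most
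\[
\sigma^2\|a^{(j)}\|_4^2\,\|\mu\|_2\le\frac{2\sqrt{30}\,\sigma^2\tau}{n\cmin}\le\frac{11\sigma^2\tau}{n\cmin}.
\]
As $\mathcal E'$ is determined by $Z$, \eqref{tail} gives
\begin{equation}\label{onS}
P[\MU^c\cap\mathcal E']\le q\exp\Big\{-\frac{n\cmin\delta^2}{22\,\sigma^2\tau}\Big\}.
\end{equation}

Add \eqref{good} for $\mathcal E'$ to \eqref{offS} and \eqref{onS}, and apply Lemma~\ref{lem:kkt}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:JRY}}\label{app:JRY}

\begin{proof}
The unit diagonal gives $\cmax\ge1$ and $\Lambda_{\max}(\Sigma_{11})\le\operatorname{tr}\Sigma_{11}=q$. So $\tau$ is at most both $\cmax^{1/2}\|\tb\|_2$ and $\sqrt q\,\|\tb\|_2$. The first bound gives $v\le V^*\le V^*\cmax$. The second, with the hypothesis $\delta>A$, gives
\[
\delta^2>A^2\ge\frac{16\sqrt2\,\sigma^2\sqrt q\,\|\tb\|_2\log n}{n\cmin}\ge\frac{22\,\sigma^2\tau\log n}{n\cmin}.
\]
Thus the second term in \eqref{mainbound} is at most $q/n$. The claim follows, and the inequality is strict because $q+1<2q+3$.
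\end{proof}

\subsection{Proof of Corollary \ref{cor:cons}}\label{app:cons}

\begin{proof}
Let $L=\log(p-q+1)\ge\log2$. The hypothesis implies $q/n\to0$ and $q/\rho\to0$. In particular $n\ge6q$ eventually, and the last two terms of \eqref{mainbound} tend to zero. The choice of $\lambda$ gives $\delta=\Mb/2$, so the second term is $q\exp\{-\cmin\rho/88\}\to0$. Finally,
\[
\frac{vL}{\lambda^2}=\frac{2qL}{n\cmin}+\frac{48qL}{\cmin^2\rho}\to0,
\]
so the first term, which is at most $2\exp\{L-\lambda^2\eta^2/(2v)\}$, tends to zero as well.
\end{proof}

\end{document}
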